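# Minimax Regret of the Risk-averse Contextual Multi-armed Bandit Problem with Linear Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax regret of the risk-averse contextual bandit problem of Lin, Wang and Zhou. Each arm has its own linear mean and its own bounded noise law, and an adversary chooses the contexts. The result covers the mean-variance criterion, every law-invariant coherent risk measure, and every other homogeneous convex risk penalty. For $T$ rounds, $K$ arms, dimension $d$ and risk weight $\rho$, the minimax regret is

$$\widetilde\Theta\Big(\min\{d\sqrt{KT},\ K^{3/4}\sqrt{dT},\ K^{1/2}T^{3/4},\ T\}+\rho\,T\,\omega(T/K)\Big),$$

where $\omega$ is an explicit modulus of the penalty. The second term is what risk aversion costs without contexts, and it does not involve $d$. A Thompson sampling algorithm attains the bound when $K\ge d^2$. For value at risk, which is not convex, we prove that the cost of risk aversion must grow with the dimension.

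**Keywords:** multi-armed bandit, context, risk measure, minimax regret, Thompson sampling

## 1 Introduction

In a contextual multi-armed bandit (MAB) problem, a learner repeatedly sees a feature vector for each of $K$ arms, pulls one arm, and observes its reward. In the *disjoint* linear model, the mean reward of each arm is a linear function of its features, with coefficients specific to that arm. The model is widely used in recommendation (Li et al., 2010). It also describes an investor choosing among portfolios whose returns respond differently to market conditions.

Such an investor cares about risk as well as return. Lin, Wang and Zhou (2022) scored each arm by its mean minus $\rho$ times its variance. For a variant of Thompson sampling (TS), they obtained a high-probability regret bound of order $(1+\rho+1/\rho)d^{3/2}\sqrt{KT^{1+2\epsilon}}$, up to logarithms. They attributed part of the dependence on $d$ to the difficulty of estimating the variance, and proposed other risk measures, such as conditional value at risk (CVaR), for future study. This raises a basic question: for a given risk measure, how much does risk aversion cost in the presence of contexts?

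One would expect the cost to grow with $d$. Risk is a property of the noise, and the noise is visible only through residuals, which carry the error of a $d$-dimensional regression. We show that this expectation is wrong for convex risk measures. The minimax regret is the sum of the risk-neutral contextual regret and the context-free cost of risk, and we identify both terms for all $d$, $K$, $T$ and $\rho$. No smoothness of the noise law is needed. For value at risk (VaR), the expectation is right.

### 1.1 Literature Review

For risk-neutral linear bandits with a shared parameter, Auer (2002) and Chu et al. (2011) obtain $\widetilde O(\sqrt{dT})$ regret when the contexts are fixed in advance. For adaptively chosen contexts, Abbasi-Yadkori et al. (2011) obtain $\widetilde O(d\sqrt T)$, Agrawal and Goyal (2013) analyze TS, and Foster and Rakhlin (2020) obtain $\widetilde O(\sqrt{dKT})$.

Jin (2026) shows that the adaptive minimax rate is $K^{1/4}\sqrt{dT}$ for $K\le d$, and $d^{3/4}\sqrt T$ for polynomially large $K\ge d$. Our Lemma 4 is his upper-bound argument in dimension $Kd$, adapted to allow offsets and stronger regularization. His lower bound uses actions that share coordinates, so it does not apply to the disjoint model. Our Lemma 6 borrows his idea of hiding a context correlated with the estimation error among decoys.

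Risk-averse bandits without contexts are studied by Sani et al. (2012) and Zhu and Tan (2020) for mean-variance, and by Cassel et al. (2018) for general criteria. Wang et al. (2023) find the minimax rate $\sqrt{KT/\beta}$ for CVaR at level $\beta$. Prashanth and Bhat (2022) and Liang and Luo (2023) derive confidence bounds for risk from Wasserstein or Kolmogorov balls around the empirical law.

With contexts, Saux and Maillard (2023) treat risk measures elicited by a strongly convex loss, which excludes CVaR. Dey et al. (2026) treat distortion criteria when the noise law is known or belongs to a class of bounded complexity. We know of no earlier matching bounds for the model of Lin et al., even at $\rho=0$.

Several of our tools are classical. Minimizing a dispersion of the residuals goes back to Jaeckel (1972), and dimension-free bounds for the value of a convex stochastic program appear in Guigues et al. (2017). Kusuoka (2001) and Ogryczak and Ruszczyński (2002) describe risk through integrated quantiles. Donoho and Liu (1991) express minimax rates through moduli of continuity.

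### 1.2 Contributions and Outlines

- We determine the minimax regret for every homogeneous convex risk penalty (Theorem 1). The cost of risk is additive and free of the dimension.
- We construct one estimate of each noise law that serves all convex penalties simultaneously.
- We prove a lower bound for the disjoint model which shows that TS is minimax optimal, up to logarithms, once $K\ge d^2$.
- We prove that convexity cannot be dropped (Theorem 2).

Section 2 states the problem and Section 3 presents the algorithm. Section 4 contains the regret analysis, Section 5 treats particular risk measures, and Section 6 concludes.

## 2 Problem Setting

Let $d\ge1$ and $2\le K\le T$. In round $t$ an adversary announces a context $x_i(t)\in\mathbb R^d$ for each arm $i\in[K]$. It may use the unknown parameters, everything that happened before round $t$, and private randomness. The learner pulls an arm $a(t)$ and observes

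$$r(t)=x_{a(t)}(t)^\top\mu_{a(t)}+\eta(t).$$

Conditionally on everything up to and including the choice of $a(t)$, the noise $\eta(t)$ has law $P_{a(t)}$. Both $\mu_i$ and $P_i$ are unknown.

**Assumption 1.** For all $i$ and $t$, $\|x_i(t)\|\le1$ and $\|\mu_i\|\le1$. Each $P_i$ has mean zero and is supported in an interval of length one.

**Definition 1.** A *convex risk penalty* is a convex function $D:L^\infty(0,1)\to\mathbb R$ that depends only on the law of its argument, is bounded on bounded sets, and satisfies $D(X+a)=D(X)$ for constants $a$. It is *homogeneous* if, for some $p\ge1$, $D(aX)=a^pD(X)$ for all $a>0$. We write $D(P)$ for its value at a law $P$.

Given $\rho\ge0$, the value of an arm and the regret are

$$V_i(t)=x_i(t)^\top\mu_i-\rho D(P_i),\qquad \mathcal R(T)=\sum_{t=1}^T\Big(\max_iV_i(t)-V_{a(t)}(t)\Big).$$

The minimax regret $\mathcal R^*$ is the infimum over algorithms of the supremum of $\mathbb E\mathcal R(T)$ over instances and adversaries.

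Taking $D=\operatorname{Var}$ gives the criterion of Lin et al. If $\varrho$ is a law-invariant convex monetary risk measure, then $D(X)=\varrho(X)+\mathbb EX$ is a convex risk penalty, and with $\rho=1$ the best arm is the one whose reward has the smallest risk $\varrho$. This penalty is homogeneous when $\varrho$ is coherent.

**Definition 2.** For $R>0$, $0<\alpha\le1$ and real $n\ge1$, let

$$h_R(\alpha)=\sup\{D(X)-D(Y):\ 0\le X,Y\le R,\ \mathbb P(X\ne Y)\le\alpha\},$$

$$\omega_R(n)=\sup_{0<\alpha\le1}h_R(\alpha)\min\{1,(\alpha n)^{-1/2}\}.$$

Thus $h_R(\alpha)$ measures how much an event of probability $\alpha$ can change the penalty. The function $\omega_R(n)$ is nonincreasing, and $\sqrt n\,\omega_R(n)$ is nondecreasing.

Throughout, $c$ and $C$ are positive universal constants unless stated otherwise. We write $\bar u=\min\{u,1-u\}$, and $n_i(t)$ for the number of pulls of arm $i$ before round $t$.

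## 3 Thompson Sampling

### 3.1 Estimating the Noise Law in the Convex Order

For a bounded law $P$ with mean $m_P$ and quantile function $q_P$, define its *curve*

$$L_P(u)=\int_0^u\big(m_P-q_P(s)\big)\,ds,\qquad 0\le u\le1.$$

The curve is concave, Lipschitz, and zero at both endpoints. Conversely, every such function is the curve of exactly one bounded law with mean zero. If $P$ is supported in an interval of length one, then $L_P$ is 1-Lipschitz, so $0\le L_P(u)\le\bar u$. For centered laws, $L_Q\le L_P$ means that $Q$ is below $P$ in the convex order.

We do not commit to one estimate of $\mu_i$. Instead we take the lower envelope of the curves of all possible residual vectors. If an arm has produced the data $(x_s,r_s)_{s\le n}$, then for $u=j/n$ with $1\le j\le n-1$ we set

$$\widehat L(u)=\min_{\|\theta\|\le1}\ \max_{I\subseteq[n],\,|I|=j}\ \frac1n\sum_{s=1}^n\big(u-\mathbf 1\{s\in I\}\big)(r_s-x_s^\top\theta).\tag{1}$$

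The inner maximum is found by sorting, and the outer minimum is a convex program.

Let $\ell=\ln(2KT^3)$. Take the least concave function on $[0,1]$ that vanishes at the endpoints and is at least $\widehat L(u)-10\ell\sqrt{\bar u/n}$ at these grid points. For the data of arm $i$ before round $t$, let $\underline P_i(t)$ be the centered law with this curve. If $n\le1$, it is the point mass at zero.

**Proposition 1.** For any algorithm and adversary, with probability at least $1-1/T$,

$$0\le L_{P_i}(u)-L_{\underline P_i(t)}(u)\le41\ell\sqrt{\frac{\bar u}{n_i(t)\vee1}}\qquad\text{for all }i,\ t,\ u.$$

The dimension does not appear in this bound. The proof is in Appendix A.

### 3.2 TS for the Disjoint Model

Define the offsets and the active set

$$o_i(t)=-\rho D(\underline P_i(t)),\qquad \mathcal A(t)=\{i:\ o_i(t)\ge\max_jo_j(t)-2\}.$$

For $\lambda\ge1$, with sums over the earlier pulls of arm $i$, let

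$$A_i(t)=\lambda I_d+\sum_sx_sx_s^\top,\qquad b_i(t)=\sum_sx_sr_s,\qquad s_i(t)=\|x_i(t)\|_{A_i(t)^{-1}}.$$

> **Algorithm 1 (TS with a convex risk penalty).** Set $\lambda=1$ and $v=1+\sqrt{d\ln(1+T)+2\ln(KT)}$. In each round $t$:
>
> 1. Observe the contexts, and compute $o_i(t)$ and $\mathcal A(t)$.
> 2. Sample $\widetilde\mu_i(t)\sim\mathcal N\big(A_i(t)^{-1}b_i(t),\,v^2A_i(t)^{-1}\big)$ independently for each arm.
> 3. Pull an arm in $\mathcal A(t)$ that maximizes $x_i(t)^\top\widetilde\mu_i(t)+o_i(t)$.

The algorithm only evaluates $D$. It does not need to know the modulus $\omega$.

## 4 Regret Analysis

Let $d_*=\min\{d,\sqrt{T/K}\}$ and

$$G=\sqrt{\min\{d_*,\sqrt K\}\,d_*KT}=\min\{d\sqrt{KT},\ K^{3/4}\sqrt{dT},\ K^{1/2}T^{3/4},\ T\}.$$

**Theorem 1.** Under Assumption 1, for all $d\ge1$, $2\le K\le T$, $\rho\ge0$ and every convex risk penalty,

$$\frac{c}{\ln T}\Big[G+\rho T\omega_1(T/K)\Big]\ \le\ \mathcal R^*\ \le\ C\ln^2T\,\Big[G+\rho T\omega_2(T/K)\Big].$$

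If $D$ is homogeneous of degree $p$, then $\omega_2=2^p\omega_1$, so the bounds match up to logarithmic factors. Moreover, Algorithm 1 satisfies

$$\mathbb E\mathcal R(T)\le C\ln^2T\,\Big[d_*\sqrt{KT}+\rho T\omega_2(T/K)\Big],$$

which is the upper bound above whenever $K\ge d^2$.

**Remark 1.** The lower bound on the risk term uses a constant context. Hence $\rho T\omega_1(T/K)$ is already paid in the context-free problem, while $G$ is the minimax rate at $\rho=0$. For mean-variance, Algorithm 1 has expected regret $\widetilde O((d+\rho)\sqrt{KT})$, with no product of $\rho$ and $d$.

**Remark 2.** The laws $\underline P_i(t)$ do not depend on $D$. The proof of the upper bound therefore also allows a different penalty to be announced in every round, for example one per customer. One replaces $h_2$ by its supremum over the permitted penalties.

### 4.1 Proof Outline

Lemma 1 turns the band of Proposition 1 into a bound for every convex penalty. Lemma 2 then reduces the problem to a risk-neutral one with known offsets. Lemmas 3 and 4 solve that problem for many arms and for few arms, respectively.

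For the lower bound, the adversary aligns one arm's context with that arm's true parameter, and aligns the other contexts with independent posterior samples. The learner cannot tell the two kinds apart. Before it finds the good arm, the adversary retires that arm and starts again. This gives the term $G$ (Lemmas 5 and 6). A two-point argument gives the risk term (Lemmas 7 and 8).

### 4.2 Formal Proof of Theorem 1

**Lemma 1.** Let $P$ be supported in an interval of length one, let $Q$ be bounded, and let $n,\kappa\ge1$. If $0\le L_P(u)-L_Q(u)\le\kappa\sqrt{\bar u/n}$ for all $u$, then

$$0\le D(P)-D(Q)\le6\kappa\lceil\log_2(2n)\rceil\,\omega_2(n).$$

*Proof.* Since $D$ is convex and bounded on bounded sets, it is norm continuous. Jouini et al. (2006, Section 2) prove that a law-invariant, norm-continuous convex function on $L^\infty(0,1)$ is $\sigma(L^\infty,L^1)$-lower semicontinuous. Hence

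$$D(X)=\sup_{g\in L^1}\{\mathbb E[gX]-D^*(g)\},$$

where $D^*$ is the convex conjugate. By translation invariance, only $g$ with $\mathbb Eg=0$ contribute. For such $g$, the Hardy–Littlewood inequality and integration by parts give $\sup_{X\sim P}\mathbb E[gX]=\int q_gq_P=\int L_P\,dq_g$. Consequently

$$D(P)=\sup_{(\nu,z)}\Big\{\int L_P\,d\nu-z\Big\}\tag{2}$$

for a fixed family of nonnegative measures $\nu$ on $(0,1)$ and constants $z$. This proves $D(Q)\le D(P)$.

Choose $(\nu,z)$ within $\varepsilon$ of the supremum at $P$. Let $X$ be $q_P$ shifted into $[0,1]$, and let $\Lambda_a(u)=\min\{u(1-a),a(1-u)\}$. The function $X+\mathbf 1_{(a,1)}$ is nondecreasing, takes values in $[0,2]$, and has curve $L_P+\Lambda_a$. It differs from $X$ with probability $1-a$, and from $X+1$ with probability $a$. By (2),

$$\int\Lambda_a\,d\nu\le D(X+\mathbf 1_{(a,1)})-D(X)+\varepsilon\le h_2(\bar a)+\varepsilon.\tag{3}$$

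Since $L_Q\ge0$, we have $L_P-L_Q\le\psi$, where $\psi(u)=\min\{\bar u,\kappa\sqrt{\bar u/n}\}$. Put $J=\lceil\log_2(2n)\rceil$, $a_j=2^{-j}$ and $g_j=\min\{1,(a_jn)^{-1/2}\}$. For $u\in[a_j/2,a_j]$ with $1\le j\le J$, we have $\psi(u)\le\sqrt2\kappa g_ju$ and $u\le2\Lambda_{a_j}(u)$. For $u\le a_J$ the same holds with $j=J$, because $g_J=1$. By symmetry,

$$\psi\le3\kappa\sum_{j=1}^Jg_j(\Lambda_{a_j}+\Lambda_{1-a_j}).$$

Finally, (2) gives $D(P)-D(Q)\le\int\psi\,d\nu+\varepsilon$. Apply (3), use $g_jh_2(a_j)\le\omega_2(n)$, and let $\varepsilon\to0$. ∎

Define the offset values and the offset regret

$$W_i(t)=x_i(t)^\top\mu_i+o_i(t),\qquad \mathcal R^o(T)=\sum_{t=1}^T\Big(\max_iW_i(t)-W_{a(t)}(t)\Big).$$

Every maximizer of $W_i(t)$ is active, and pulling an active arm adds at most $4$ to $\mathcal R^o(T)$.

**Lemma 2.** For any algorithm, $\mathbb E\mathcal R(T)\le\mathbb E\mathcal R^o(T)+C\rho T\omega_2(T/K)\ln^2T+2$.

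*Proof.* On the event of Proposition 1, Lemma 1 gives

$$0\le W_i(t)-V_i(t)\le C\rho\ln^2T\ \omega_2(n_i(t)\vee1).$$

The monotonicity properties of $\omega_2$ imply $\omega_2(n)\le\omega_2(T/K)\big(1+\sqrt{T/(Kn)}\big)$. Also,

$$\sum_t(n_{a(t)}(t)\vee1)^{-1/2}\le K+2\sqrt{KT}\le3\sqrt{KT}.$$

Hence $\sum_t\omega_2(n_{a(t)}(t)\vee1)\le4T\omega_2(T/K)$, which proves the bound on this event.

The complementary event has probability at most $1/T$, so it contributes at most $2+\rho h_1(1)$. Since $h_1(1)\le\omega_2(1)\le\sqrt{T/K}\,\omega_2(T/K)$ and $\mathcal R^o(T)\ge0$, the lemma follows. ∎

We use two results of Abbasi-Yadkori et al. (2011, Theorem 2 and Lemma 11), applied to each arm. First, when $\lambda=1$, with probability at least $1-1/T$,

$$\|A_i(t)^{-1}b_i(t)-\mu_i\|_{A_i(t)}\le v\qquad\text{for all }i,t.\tag{4}$$

Second, for every $\lambda\ge1$,

$$\sum_ts_{a(t)}(t)^2\le2Kd\ln(1+T).\tag{5}$$

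**Lemma 3.** Algorithm 1 satisfies $\mathbb E\mathcal R^o(T)\le Cd_*\sqrt{KT}\ln^{3/2}T$.

*Proof.* We use the saturated-arm argument of Agrawal and Goyal (2013). Condition on the past and the current contexts, suppose that (4) holds at round $t$, and omit $t$.

Put $w_i=vs_i$ and $W^*=\max_iW_i=W_{i^*}$. The sampled index $\widetilde W_i=x_i^\top\widetilde\mu_i+o_i$ is within $w_i$ of $W_i+w_iZ_i$, where $Z_i$ is standard normal. Let $g=1+\sqrt{2\ln(100KT)}$. The event $\mathcal E=\{\max_i|Z_i|\le g-1\}$ fails with probability at most $1/(50T)$. On $\mathcal E$ we have $|\widetilde W_i-W_i|\le gw_i$ for all $i$.

Call an active arm *saturated* if $W^*-W_i>gw_i$. The arm $i^*$ is unsaturated. On $\mathcal E\cap\{Z_{i^*}\ge1\}$, every saturated arm has $\widetilde W_i<W^*\le\widetilde W_{i^*}$. An unsaturated arm is therefore pulled with probability at least $1/7$.

Let $j$ be the unsaturated active arm with the smallest $w_j$, so that $w_j\le7\,\mathbb Ew_a$. On $\mathcal E$,

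$$W_a\ge\widetilde W_j-gw_a\ge W^*-2gw_j-gw_a.$$

The conditional expected offset regret is thus at most $15g\,\mathbb Ew_a+1/T$. Summing over $t$ and using (5) with Cauchy–Schwarz gives $Cd\sqrt{KT}\ln^{3/2}T$. Failure of (4) adds at most $4$. The bound $\mathcal R^o(T)\le4T$ lets us replace $d$ by $d_*$. ∎

**Lemma 4.** There is an algorithm with $\mathbb E\mathcal R^o(T)\le CK^{3/4}\sqrt{d_*T}\ln T$.

Appendix B gives the algorithm and the proof. We now turn to the lower bounds, starting with a version of the argument of Auer et al. (2002).

**Lemma 5.** Consider $M$ rounds of a $K$-armed bandit with $\mathcal N(0,\sigma^2)$ noise. Fix $S\subseteq[K]$ with $|S|\ge2$, a number $0<\Delta\le\frac\sigma3\sqrt{|S|/M}$, and means $\zeta_i$ with $|\zeta_i|\le\Delta/2$. Draw $J$ uniformly from $S$ and replace the mean of arm $J$ by $\Delta$. Then every policy has expected regret at least $M\Delta/8$.

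*Proof.* Let $N_j$ count the pulls of arm $j$. Let $\mathbb E_0$ refer to the unmodified means, and $\mathbb E_j$ to the case $J=j$. The Kullback–Leibler divergence between these experiments is at most $\mathbb E_0N_j\,(3\Delta/2)^2/(2\sigma^2)$. Pinsker's inequality gives

$$\mathbb E_jN_j\le\mathbb E_0N_j+\frac{3M\Delta}{4\sigma}\sqrt{\mathbb E_0N_j}.$$

The average of the right side over $j\in S$ is at most $M/2+M/4$. Each pull of an arm other than $J$ costs at least $\Delta/2$. ∎

**Lemma 6.** For every $D$ and $\rho$, $\mathcal R^*\ge cG/\ln T$.

*Proof.* All arms will have the same noise law, so the penalties cancel. We first use $\mathcal N(0,\sigma^2)$ noise with $\sigma^2=1/(C_0\ln T)$, where $C_0$ is a large constant, and truncate at the end. The parameters are drawn from a prior, so we may assume that the learner is deterministic.

Put $k=\lfloor\min\{d_*,\sqrt K/2\}\rfloor$. In Steps 1–3, suppose that $k\ge128\ln(4K)$.

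*Step 1: the construction.* Set

$$B=\Big\lfloor\frac{d_*}k\Big\rfloor,\qquad M=\Big\lfloor\frac T{Bk^2}\Big\rfloor,\qquad\tau^2=\frac{\sigma^2K}{4kM},\qquad\Delta=\frac{\tau\sqrt k}4=\frac\sigma8\sqrt{\frac KM}.$$

Since $Bk^2\le d_*^2\le T/K$, we have $M\ge1$ and $Bk^2M\ge T/2$. Divide the first $Bk^2M$ rounds into $B$ epochs, each consisting of $k^2$ phases of $M$ rounds. Any remaining rounds use zero contexts.

Each epoch uses its own block of $k$ coordinates. All $Bk$ coordinates of all arms are independent $\mathcal N(0,\tau^2)$ variables, and unused coordinates are zero. Thus

$$\mathbb E\|\mu_i\|^2=Bk\tau^2\le\frac{\sigma^2KB^2k^2}{2T}\le\frac{\sigma^2}2.\tag{6}$$

Fix an epoch, and write $\mu_i\in\mathbb R^k$ for the current block. No arm is retired when the epoch begins. We maintain the following property at the start of each phase. Given the observations and the auxiliary variables of earlier phases, the parameters of the unretired arms are independent, with

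$$\mu_i\sim\mathcal N(m_i,\Sigma_i),\qquad\Sigma_i^{-1}=\tau^{-2}I_k+\sigma^{-2}\sum_sx_sx_s^\top.\tag{7}$$

The sum runs over the pulls of arm $i$ in this epoch.

Let $F$ be the set of unretired arms pulled at most $4k^2M/K$ times in the epoch. The adversary runs a phase as follows.

1. Draw $J$ uniformly from $F$ and put $\theta_J=\mu_J$. For the other $i\in F$, draw $\theta_i\sim\mathcal N(m_i,\Sigma_i)$ independently.
2. Let $z_i$ be the projection of $\theta_i$ onto $m_i^\perp$, and let $S=\{i\in F:\|z_i\|\ge\Delta\}$.
3. For $M$ rounds, show $x_i=\Delta z_i/\|z_i\|^2$ for $i\in S$, and $x_i=0$ for all other arms.
4. Retire arm $J$ for the rest of the epoch.

The auxiliary variables are $J$ and $\theta=(\theta_i)_{i\in F}$. Given them, the unretired parameters other than $\mu_J$ still have the independent laws (7), and the contexts are known. The usual Gaussian update therefore restores (7) for the next phase.

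The law of $\theta$ is $\prod_{i\in F}\mathcal N(m_i,\Sigma_i)$ for every value of $J$. Hence $J$ is independent of $\theta$, given the past.

*Step 2: many arms receive nonzero contexts.* At most $k^2\le K/4$ arms are retired, and at most $K/4$ exceed the pull limit. So $|F|\ge K/2$.

For $i\in F$, (7) gives $\operatorname{tr}\Sigma_i^{-1}\le2k/\tau^2$. Thus at least $k/2$ eigenvalues of $\Sigma_i$ are at least $\tau^2/4$. The span of their eigenvectors meets $m_i^\perp$ in a subspace of dimension $k'\ge k/2-1$. The projection of $\theta_i$ onto this subspace is a centered Gaussian with covariance at least $(\tau^2/4)I$. Since $k\ge256$, Chebyshev's inequality gives

$$\mathbb P(i\notin S)\le\mathbb P(\chi^2_{k'}<k/4)\le\frac{2k}{(k/4-1)^2}\le\frac14.$$

By Markov's inequality, $|S|\ge|F|/2$ with probability at least $1/2$. As $J$ is independent of $S$, the event $\{|S|\ge K/4,\ J\in S\}$ has probability at least $1/4$.

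*Step 3: the regret of a phase.* Condition on the past, on $\theta$, and on this event. Then $J$ is uniform on $S$. For $i\in S$ we have $\|x_i\|\le1$, $x_i^\top\theta_i=\Delta$ and $x_i^\top m_i=0$. Arm $J$ therefore has mean $\Delta$. Every other arm in $S$ has an independent mean $\zeta_i\sim\mathcal N(0,x_i^\top\Sigma_ix_i)$, whose variance is at most $\tau^2$. Arms outside $S$ have mean zero.

Add an independent, unused draw $\zeta_J\sim\mathcal N(0,x_J^\top\Sigma_Jx_J)$. The vector $\zeta$ is then independent of $J$, and

$$\mathbb P\big(\max_i|\zeta_i|>\Delta/2\big)\le2Ke^{-k/128}\le1/2.$$

On the complementary event, Lemma 5 applies conditionally on $\zeta$. Regret is nonnegative, so each phase contributes at least $M\Delta/64$ in expectation. Since $Bk\ge d_*/2$, the total is at least

$$T\Delta/128\ge c\sigma\sqrt{k\,d_*KT}\ge c\sigma G.$$

*Step 4: small $k$.* If $k<128\ln(4K)$, then $G\le C\sqrt{d_*KT\ln T}$. Use $B=\lfloor d_*\rfloor$ phases of length $M=\lfloor T/B\rfloor$, and show every arm the basis vector $e_j$ in phase $j$. Independently for each $j$, give one uniformly chosen arm the $j$th coordinate $\Delta=\frac\sigma3\sqrt{K/M}$, and give the other arms zero. Then $\|\mu_i\|^2\le B\Delta^2\le1$. Lemma 5 gives regret at least $c\sigma\sqrt{d_*KT}$.

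*Step 5: truncation.* Let $\mathcal B$ be the event that some $\|\mu_i\|>1$ or some $|\eta(t)|>1/2$. Gaussian tail bounds and (6) give $\mathbb P(\mathcal B)\le4T^{1-C_0/8}$. The regret is at most $2T\max_i\|\mu_i\|$, so its second moment is at most $4T^3$. By Cauchy–Schwarz, $\mathcal B$ contributes at most $4T^{2-C_0/16}$ to its expectation. For large $C_0$ this is less than half of the bound in Step 3 or Step 4, for all $T\ge2$.

Conditioning on the complement of $\mathcal B$ gives a prior on admissible parameters and i.i.d. symmetric noise on $[-1/2,1/2]$. With the adversary following the same rule, the expected regret is at least $cG/\ln T$. ∎

An *arm type* is a distribution over pairs $(\mu,P)$ that satisfy Assumption 1. Put $n_0=\lfloor3T/(2K)\rfloor$. The next lemma does not use convexity.

**Lemma 7.** Suppose the context of each arm is a fixed function of its number of pulls. Suppose there are two types, good and bad, such that

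1. the laws of their first $n_0$ rewards are within total variation distance $1/6$, and
2. the value of a good arm always exceeds that of a bad arm by at least $\Delta>0$.

Then every algorithm has expected regret at least $\Delta T/24$ on some instance formed from these types.

*Proof.* Draw all arms independently from the bad type, and generate each arm's reward sequence in advance. Some arm $j$ is pulled at most $T/K$ times in expectation, hence at most $n_0$ times with probability at least $1/3$. This event depends on arm $j$ only through its first $n_0$ rewards. If arm $j$ is made good, the event still has probability at least $1/6$. On it, bad arms are pulled at least $T/4$ times. ∎

**Lemma 8.** $\mathcal R^*\ge\rho T\omega_1(T/K)/336-\sqrt{KT}$.

*Proof.* Let $0\le X,Y\le1$ with $\mathbb P(X\ne Y)\le\alpha$. For suitable laws $Q_0,Q_1,Q_2$ on $[0,1]$, the laws of $X$ and $Y$ are the endpoints of the path

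$$P_\phi=(1-\alpha)Q_0+\alpha\cos^2\phi\;Q_1+\alpha\sin^2\phi\;Q_2,\qquad0\le\phi\le\pi/2.$$

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. By data processing, $\mathsf H(P_\phi,P_{\phi'})\le\sqrt\alpha\,|\phi-\phi'|$.

Divide the path into $\lceil3\pi\sqrt{\alpha n_0}\rceil$ equal steps. There are at most $13\max\{1,\sqrt{\alpha T/K}\}$ of them, and each has $\mathsf H\le1/(6\sqrt{n_0})$. Choose the step on which $D$ changes most, and optimize over $\alpha$, $X$ and $Y$. This gives laws $P,Q$ on $[0,1]$ with

$$\mathsf H(P,Q)\le\frac1{6\sqrt{n_0}},\qquad D(P)-D(Q)\ge\frac{\omega_1(T/K)}{14}.$$

Their $n_0$-fold products are within total variation distance $\sqrt{n_0}\,\mathsf H(P,Q)\le1/6$. Their means differ by at most $\mathsf H(P,Q)\le\sqrt{K/T}$.

Use the constant context $e_1$, with reward law $P$ for bad arms and $Q$ for good arms. The parameters are $m_Pe_1$ and $m_Qe_1$. Apply Lemma 7 with $\Delta=\rho\,\omega_1(T/K)/14-\sqrt{K/T}$. If this number is not positive, the claim is trivial. ∎

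We can now prove the main result.

*Proof of Theorem 1.* Lemmas 2 and 3 give the bound for Algorithm 1. Since $G=\min\{d_*\sqrt{KT},K^{3/4}\sqrt{d_*T}\}$, using the better of Lemmas 3 and 4 gives the upper bound on $\mathcal R^*$.

For the lower bound, note that $G\ge\sqrt{KT}$. If $\rho T\omega_1(T/K)\le672\sqrt{KT}$, Lemma 6 suffices. Otherwise Lemma 8 gives $\mathcal R^*\ge\rho T\omega_1(T/K)/672$, and we average this with Lemma 6. The identity $\omega_2=2^p\omega_1$ follows by scaling in Definition 2. ∎

## 5 Application to Common Risk Measures

### 5.1 Convex Risk Measures

The table gives orders of magnitude, valid for both $R=1$ and $R=2$. In each row the minimax regret is $G$ plus the last column, up to logarithms.

| Criterion | $D(X)$ | $h_R(\alpha)$ | Cost of risk |
|---|---|---|---|
| Mean-variance | $\operatorname{Var}X$ | $\alpha$ | $\rho\sqrt{KT}$ |
| Mean-absolute deviation | $\mathbb E\lvert X-\mathbb EX\rvert$ | $\alpha$ | $\rho\sqrt{KT}$ |
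| Entropic risk | $\ln\mathbb Ee^{\mathbb EX-X}$ | $\alpha$ | $\rho\sqrt{KT}$ |
| CVaR, level $\beta\le1/2$ | $L_X(\beta)/\beta$ | $\min\{1,\alpha/\beta\}$ | $\rho\min\{T,\sqrt{KT/\beta}\}$ |
| Semideviation, order $p\ge2$ | $\lVert(\mathbb EX-X)_+\rVert_p$ | $\alpha^{1/p}$ | $\rho K^{1/p}T^{1-1/p}$ |

The upper estimates of $h_R$ follow from boundedness and Lipschitz continuity on $[0,2]$-valued variables. The first three penalties are $C$-Lipschitz in $L^1$, the fourth is $(1/\beta)$-Lipschitz in $L^1$, and the last is $2$-Lipschitz in $L^p$. For the lower estimates, compare the constant $1$ with a variable that equals $0$ with probability $\min\{\alpha,1/2\}$ and $1$ otherwise.

### 5.2 Value at Risk

Fix $0<\beta<1/2$. The VaR penalty $D(P)=m_P-q_P(\beta)$ is not convex. Restrict attention to noise densities within a factor of three of a given truncated Gaussian density. Without contexts, the sample mean and sample quantile then estimate $D$ at rate $\widetilde O(n^{-1/2})$, so the cost of risk is $\widetilde O(\rho\sqrt{KT})$, as for CVaR. Contexts change this.

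**Theorem 2.** There are $c,C>0$, depending only on $\beta$, with the following property. For all $d\ge1$, $2\le K\le T$ and $\rho\ge C\ln T$, the minimax regret for the VaR penalty is at least

$$\frac{c\,\rho\sqrt{d_*KT}}{\ln T}.$$

This holds under Assumption 1, even when all noise densities lie within a factor of three of one known truncated Gaussian density.

Thus contexts multiply the cost of VaR by at least $\sqrt{d_*}$, up to logarithms, while leaving the cost of CVaR unchanged. The proof is in Appendix C. It also shows that the noise distribution function cannot be estimated at the context-free rate, which is why Proposition 1 works with curves.

## 6 Conclusion

For homogeneous convex penalties, the minimax regret of the disjoint linear model is the sum of a risk-neutral term and a context-free risk term. TS attains it when $K\ge d^2$, and the separation fails for VaR. Our bounds are in expectation, assume bounded noise, and leave logarithmic gaps. The algorithm used for few arms is not computationally efficient. For a nonhomogeneous penalty, the bounds match only when $\omega_1$ and $\omega_2$ are comparable, as they are for entropic risk.

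## Appendix A Proof of Proposition 1

Fix an arm, write $P$ and $\mu$ for its parameters, and fix $2\le n\le T$ and $u=j/n$ with $1\le j<n$. Realize the noise at its $s$th pull as $\eta_s=q_P(U_s)$, with independent uniform variables $U_s$. Let $x_s$ be the context at that pull, or zero if the pull never occurs. Then $x_s$ is determined by $U_1,\dots,U_{s-1}$ and by randomness independent of the sequence $(U_s)$.

Put $\xi_s=\mathbf 1\{U_s\le u\}-u$. Since $\mathbb E[\xi_s\eta_s]=-L_P(u)$, the vectors

$$Y_s=\big(\xi_s,\ \xi_sx_s,\ \xi_s\eta_s+L_P(u)\big)$$

are martingale differences. They have norm at most $3$ and conditional second moment at most $3\bar u$.

Consider any Hilbert-space martingale started at zero whose increments have norm at most $a$ and conditional second moments summing to at most $V$. By Pinelis (1994, Theorem 3.4), its norm reaches $y$ with probability at most $2\exp\{-y^2/(2V+2ay/3)\}$. Since $n\bar u\ge1$, with probability at least $1-2e^{-\ell}$,

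$$\Big\|\sum_{s\le n}Y_s\Big\|\le\sqrt{6n\bar u\ell}+2\ell\le\delta:=5\ell\sqrt{n\bar u}.$$

By a union bound, this holds for all arms, $n$ and $j$ with probability at least $1-1/T$. We work on that event.

Let $I_0$ index the $j$ smallest of $U_1,\dots,U_n$, and put $\xi'_s=\mathbf 1\{s\in I_0\}-u$. One of the sets $I_0$ and $\{s:U_s\le u\}$ contains the other, so $\sum_s|\xi_s-\xi'_s|=|\sum_s\xi_s|\le\delta$. Hence

$$\Big\|\sum_s\xi'_sx_s\Big\|\le2\delta,\qquad\Big|\sum_s\xi'_s\eta_s+nL_P(u)\Big|\le2\delta.$$

At $\theta=\mu$, the set $I_0$ attains the inner maximum in (1). This gives $n\widehat L(u)\le nL_P(u)+2\delta$. For any $\|\theta\|\le1$, choosing $I=I_0$ shows that $n$ times the inner maximum is at least

$$-\sum_s\xi'_s\eta_s-(\mu-\theta)^\top\sum_s\xi'_sx_s\ge nL_P(u)-6\delta.$$

So at every grid point,

$$L_P(u)-40\ell\sqrt{\bar u/n}\le\widehat L(u)-10\ell\sqrt{\bar u/n}\le L_P(u).$$

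Since $L_P$ is concave, the least concave majorant $\underline L$ satisfies $0\le\underline L\le L_P$ everywhere.

It remains to extend the other inequality off the grid. If $\bar u\le1/n$, then $L_P(u)\le\bar u\le\sqrt{\bar u/n}$. Otherwise, $L_P(u)$ is within $1/n\le\sqrt{\bar u/n}$ of its linear interpolant on the grid. The concave functions $\underline L$ and $\sqrt{\bar u}$ lie above their interpolants. Hence $L_P(u)-\underline L(u)\le41\ell\sqrt{\bar u/n}$. For $n\le1$ the claim follows from $L_P(u)\le\bar u$. ∎

## Appendix B The Algorithm for Few Arms and Proof of Lemma 4

This appendix follows the repair method of Jin (2026), with the implicit-exploration weights of Neu (2015). Set

$$\lambda=d_*,\quad\gamma=K^{1/4},\quad\Gamma=3Kd_*\ln(1+T),\quad H=\frac{2\Gamma\ln(4KT)}{\gamma^2},\quad\vartheta=\sqrt{\frac H{KT}}.$$

If $d_*=d$ we use (5), and otherwise we use $s_i(t)^2\le1/\lambda$. In both cases,

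$$\lambda K+\sum_ts_{a(t)}(t)^2\le\Gamma.\tag{8}$$

An *expert* $e$ is a finite list of triples $(t,i,\pm)$ with $t\in[T]$ and $i\in[K]$. Its prior weight is $\pi_e=\frac12(4KT)^{-|e|}$, and these weights sum to one. Its estimate of $\mu_i$ is

$$\mu_i^e(t)=A_i(t)^{-1}\Big(b_i(t)+\sum_{(t',i,\pm)\in e,\ t'\le t}\pm\,\gamma\,\frac{x_i(t')}{s_i(t')}\Big),$$

where $0/0=0$. It recommends an arm $e_t\in\mathcal A(t)$ that maximizes

$$\min\{1,\ x_i(t)^\top\mu_i^e(t)+\gamma s_i(t)\}+o_i(t).$$

Put $w_i(t)=\min\{1,\gamma s_i(t)\}$.

> **Algorithm 2.** In each round $t$:
>
> 1. Give expert $e$ a weight proportional to $\pi_e\exp\big(-\vartheta\sum_{t'<t}\widehat y_{e_{t'}}(t')\big)$. Let $p_i(t)$ be the total normalized weight recommending arm $i$.
> 2. Pull $a=a(t)\sim p(t)$, and set $y(t)=\frac18\big(4-r(t)-o_a(t)+\max_jo_j(t)-2w_a(t)\big)$.
> 3. Set $\widehat y_i(t)=y(t)\mathbf 1\{a=i\}/(p_i(t)+\vartheta)$.

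The loss $y(t)$ lies in $[0,1]$. When the active arm $i$ is pulled, its conditional mean is

$$\bar y_i(t)=\tfrac18\big(4+\max_jo_j(t)-W_i(t)-2w_i(t)\big).$$

*A short accurate list exists.* Build a random list $e^*$ during the run. In round $t$, as long as some arm has $|x_i(t)^\top(\mu_i^{e^*}(t)-\mu_i)|>\gamma s_i(t)$, append $(t,i,\pm)$ with sign opposite to the error. Consider the potential

$$\Psi=\sum_i\|\mu_i^{e^*}-\mu_i\|_{A_i}^2,$$

which starts at no more than $\lambda K$. Each appended triple changes it by

$$-2\gamma|x_i^\top(\mu_i^{e^*}-\mu_i)|/s_i+\gamma^2<-\gamma^2,$$

so the procedure terminates in every round.

A pull of arm $i$ adds $x_i\eta(t)$ to the vector $A_i(\mu_i^{e^*}-\mu_i)$ and decreases $A_i^{-1}$. Since the noise is centered and $|\eta(t)|\le1$, the pull increases $\Psi$ by at most $s_i^2$ in conditional expectation. By (8), $\mathbb E|e^*|\le\Gamma/\gamma^2$. As $\Gamma\ge\gamma^2$, we get $\mathbb E\ln(1/\pi_{e^*})\le H$.

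The index that $e^*$ assigns to arm $i$ lies between $W_i$ and $W_i+2w_i$. Hence $\max_iW_i\le W_{e^*_t}+2w_{e^*_t}$, that is,

$$\max_iW_i-W_a\le8(\bar y_a-\bar y_{e^*_t})+2w_a.\tag{9}$$

*The algorithm competes with this list.* The exponential-weights inequality for nonnegative losses gives, for every $e$ and every outcome,

$$\sum_t\sum_ip_i\widehat y_i\le\sum_t\widehat y_{e_t}+\frac{\ln(1/\pi_e)}\vartheta+\frac\vartheta2\sum_t\sum_ip_i\widehat y_i^2.$$

Let $\mathbb E_t$ denote expectation given the past and the current contexts. Then

$$\mathbb E_t\sum_ip_i\widehat y_i\ge\mathbb E_t\bar y_a-\vartheta K,\qquad\mathbb E_t\sum_ip_i\widehat y_i^2\le K.$$

For a recommended arm $i$, apply $z/(1+z)\le\ln(1+z)$ with $z=\vartheta y\mathbf 1\{a=i\}/p_i$. This gives $\mathbb E_te^{\vartheta\widehat y_i}\le1+\vartheta\bar y_i\le e^{\vartheta\bar y_i}$. Therefore

$$\mathbb E\sum_e\pi_e\exp\Big(\vartheta\sum_t(\widehat y_{e_t}-\bar y_{e_t})\Big)\le1.$$

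Keeping only the term $e=e^*$ and applying Jensen's inequality gives $\mathbb E\sum_t(\widehat y_{e^*_t}-\bar y_{e^*_t})\le H/\vartheta$. Altogether,

$$\mathbb E\sum_t(\bar y_a-\bar y_{e^*_t})\le\frac{2H}\vartheta+\frac32\vartheta KT=\frac72\sqrt{HKT}.$$

By (8) and (9),

$$\mathbb E\mathcal R^o(T)\le28\sqrt{HKT}+2\gamma\sqrt{T\Gamma}\le CK^{3/4}\sqrt{d_*T}\ln T.\qquad∎$$

## Appendix C Proof of Theorem 2

We hide the phase of a fine oscillation in the noise density, using the smoothing of lattices by Gaussians familiar from Micciancio and Regev (2007). Constants in this appendix may depend on $\beta$.

Let $\sigma^2=1/(C_0\ln T)$ with $C_0$ large, $k=\lfloor d_*\rfloor$ and $m=\lceil n_0/k\rceil$. Then $k\le m\le6T/(Kd_*)$. Show arm $i$ the context $e_{1+(n_i(t)\bmod k)}$, so that its first $n_0$ pulls use each coordinate at most $m$ times.

Let $\varphi_s$ be the $\mathcal N(0,s^2)$ density, and let $y_0<0$ be the $\beta$-quantile of $\varphi_\sigma$. Choose $\varepsilon\in[\sigma^2/(2\sqrt m),\sigma^2/\sqrt m]$ with $\sin(2\pi y_0/\varepsilon)=-1$. This is possible because $|y_0|\sqrt m/\sigma^2\ge1$ for large $C_0$. Define

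$$f_\pm(u)=\frac{\varphi_\sigma(u)}{Z_\pm}\Big(1\pm\frac12\cos\frac{2\pi u}\varepsilon\Big),\qquad Z_\pm=1\pm\tfrac12e^{-2\pi^2\sigma^2/\varepsilon^2},$$

and let $\mathcal L_+=\varepsilon\mathbb Z$ and $\mathcal L_-=\varepsilon(\mathbb Z+\frac12)$. An arm of type $\pm$ has noise density $f_\pm$. Its first $k$ coordinates are drawn independently from $\mathcal L_\pm$, with weights proportional to $\varphi_{\sigma/\sqrt m}$. Its other coordinates are zero.

*The types are indistinguishable.* For $\theta\in\mathcal L_\pm$ we have $\cos(2\pi(r-\theta)/\varepsilon)=\pm\cos(2\pi r/\varepsilon)$. The joint density of $m$ rewards from one coordinate is therefore

$$Z_\pm^{-m}\prod_{s=1}^m\Big(1+\frac12\cos\frac{2\pi r_s}\varepsilon\Big)\cdot\frac{\sum_{\theta\in\mathcal L_\pm}\varphi_{\sigma/\sqrt m}(\theta)\prod_s\varphi_\sigma(r_s-\theta)}{\sum_{\theta\in\mathcal L_\pm}\varphi_{\sigma/\sqrt m}(\theta)}.$$

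By Poisson summation, for $s\ge\varepsilon$ and any $\theta_0$,

$$\varepsilon\sum_{\theta\in\mathcal L_\pm}\varphi_s(\theta-\theta_0)=1+O(e^{-2\pi^2s^2/\varepsilon^2}).$$

As functions of $\theta$, the summands in the numerator and denominator are multiples of Gaussian densities with variance at least $\sigma^2/(2m)$. The two joint densities thus have ratio $1+O(mT^{-C_0})$, uniformly in the rewards.

Now condition the noise on $[-\frac12,\frac12]$ and each coordinate on $[-m^{-1/2},m^{-1/2}]$. This changes the law of the first $n_0$ rewards by $O(T^{1-C_0/8})$ in total variation. For large $C_0$, the first condition of Lemma 7 holds. The truncated noise is symmetric and $\|\mu_i\|^2\le k/m\le1$, so Assumption 1 holds. Both noise densities are within a factor of three of the truncated $\varphi_\sigma$.

*The quantiles differ.* Two integrations by parts give

$$\int_{-\infty}^{y_0}\varphi_\sigma(u)\cos\frac{2\pi u}\varepsilon\,du=-\frac\varepsilon{2\pi}\varphi_\sigma(y_0)+O(\varepsilon^2/\sigma^2).$$

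The main term has order $\varepsilon/\sigma$, which lies between $\sigma/(2\sqrt T)$ and $\sigma$. For large $C_0$ it dominates the remainder and the effects of normalization and truncation. The distribution functions therefore satisfy $F_+(y_0)\le\beta-c\varepsilon/\sigma$ and $F_-(y_0)\ge\beta$. Both densities are at most $1/\sigma$, so the $\beta$-quantile of type $+$ exceeds that of type $-$ by at least $c\varepsilon$.

All mean rewards lie in $[-m^{-1/2},m^{-1/2}]$. For $\rho\ge C\ln T$, the value of type $+$ thus exceeds that of type $-$ by at least

$$c\rho\varepsilon-\frac2{\sqrt m}\ge\frac{c'\rho}{\ln T}\sqrt{\frac{d_*K}T}.$$

Lemma 7 completes the proof. ∎
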